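\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\restate}[2]{\par\medskip\noindent{\bf Theorem \ref{#1}.} {\em #2}\par\medskip}

\begin{document}

\title{\bf Huge N-Fold Programs with\\ Exponentially Many Types}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The line-sum problem for $l\times m\times n$ integer tables is known to be polynomial for fixed $l,m$ and binary $n$, provided the layers come in explicitly listed types. We show that it stays polynomial when all $n$ layers may be different, with costs and line-sums given by polynomials of any degree in the layer index, or by affine functions on the integer points of a polytope of fixed dimension. The optimal value can be computed even when $l$ and $m$ are binary too, if the number of row and column types is fixed. Quadratic functions of two indices already make the problem NP-hard. The algorithm applies to $n$-fold integer programs over any fixed matrices, totally unimodular or not. For explicitly listed types, it also allows reoptimization after a change of the data in time independent of the number of types.
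\end{abstract}

\section{Introduction}

The line-sum problem for $3$-way tables is the integer program
$$\min\Big\{wx:\ x\in\Z_+^{l\times m\times n},\ \sum_i x_{i,j,k}=e_{j,k},\ \sum_j x_{i,j,k}=f_{i,k},\ \sum_k x_{i,j,k}=g_{i,j}\Big\}.$$
Fixing $l=3$ leaves it NP-hard \cite{DO}, and fixing both $l$ and $m$ makes it polynomial \cite{DHOW}. In its {\em huge} version the number $n$ of $l\times m$ layers is written in binary, and the input contains a list of $t$ {\em types}. A type prescribes the costs, row sums and column sums of a layer, and says how many layers have these data. For fixed $l,m$, polynomial algorithms were given by Onn \cite{Onn14} for fixed $t$, and by Onn and Sarrabezolles \cite{OS} for variable $t$. Feasibility was then shown to be fixed-parameter tractable in $l,m$ \cite{Onn17}. Knop, Kouteck\'y, Levin, Mnich and Onn \cite{KKLMO} proved a general theorem which gives the same for optimization and for tables of any dimension, and so answers the question on $4$-way tables asked in \cite{OS}.

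Each of these algorithms goes through the list of types. So although the table is exponentially long, its layers can have only polynomially many different specifications. This excludes, for instance, a transportation problem over $n$ periods whose demands grow linearly with time. Here we let the number of types be exponential as well. The layers are given in {\em families} of two kinds.
\begin{itemize}
\item A {\em polynomial family} has one layer for each $y\in\{1,\dots,n'\}$, with $n'$ in binary. Its costs, row sums and column sums are polynomials in $y$ with integer coefficients. The degrees are arbitrary, and all coefficients are listed.
\item An {\em affine family} has one layer for each integer point $y$ of a rational polytope in $\R^\nu$, given by inequalities. Its data are affine functions of $y$ with integer coefficients.
\end{itemize}
We also weaken the assumption that $l,m$ are fixed. The rows are divided into $p$ types of sizes $l_1,\dots,l_p$, the columns into $q$ types of sizes $m_1,\dots,m_q$, and $w,e,f,g$ depend on a row or column only through its type. Then $l$ and $m$ can be written in binary too.

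\begin{theorem}\label{Tables}
Fix $p,q,\nu$. Consider the table problem with $l,m,n$ in binary, $p$ row types, $q$ column types, and a variable number of polynomial and affine families of layers. Its feasibility and optimal value can be determined in polynomial time. If $l,m$ are fixed or unary, then any requested entry of one optimal table can also be computed in polynomial time.
\end{theorem}

The table theorem of \cite{OS} is the case where $p=l$, $q=m$ and all polynomials have degree zero. The two kinds of families cannot be merged into one, and $\nu$ cannot be made variable.

\begin{theorem}\label{Hardness}
Consider feasibility of $2\times2\times n$ tables with one layer for each integer point of a box. Under Turing reductions, it is NP-hard for two-dimensional boxes with quadratic line-sums, and \#P-hard for boxes of variable dimension with affine line-sums.
\end{theorem}

Thus, unless P${}={}$NP, families with a fixed number of indices and a fixed degree are tractable exactly when there is one index or the degree is at most one.

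\medskip
We derive Theorem \ref{Tables} from a result on {\em $n$-fold integer programs}. Let $A$ be an $s\times d$ and $B$ an $r\times d$ integer matrix, and let $K$ be a set of $n$ {\em bricks}. The program is
\begin{equation}\label{IP}
\min\Big\{\sum_{k\in K}c^k(x^k):\ \sum_{k\in K}Bx^k=b^0,\ \ x^k\in S^k\text{ for all }k\in K\Big\},
\end{equation}
where
$$S^k:=\{z\in\Z^d:\ Az=b^k,\ l^k\le z\le u^k\}.$$
All data are integer, the bounds are finite, and each cost $c^k:\Z^d\to\Z$ is separable convex. The programs of \cite{OS} have $B=I$, totally unimodular $A$, and linear costs $c^k(z)=w^kz$.

A {\em type}, or {\em constant family}, is a set of identical bricks whose number is given in binary. Its cost is given by an evaluation oracle, and a bound on the values of this cost within the brick's bounds is part of the input. The strongest earlier result for a variable number of types is \cite[Theorem 1]{KKLMO}, of which we state the case we need.

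\begin{proposition}\label{Listed}
Program (\ref{IP}) with $t$ listed types can be solved in time $\varphi(A,B)\,(tL)^{O(1)}$, where $L$ bounds the bit length of the input numbers and cost values, and $\varphi$ is a computable function.
\end{proposition}

The recent algorithm of \cite{JOS} also allows nonseparable convex polynomial costs, but has the number of types as a parameter.

Polynomial and affine families of bricks are defined as for layers, with $w^k,b^k,l^k,u^k$ depending on the index $y$. In a polynomial family the cost is $w^kz$. In an affine family we allow $w^kz+\sum_j\omega_jz_j^2$, where $\omega\in\Z_+^d$ is common to the family. To {\em solve} (\ref{IP}) means to report infeasibility, or to return the optimal value and a presentation of an optimal solution from which any requested $x^k$ can be computed in polynomial time.

\begin{theorem}\label{Main}
Fix any $A,B,\nu$. Program (\ref{IP}) with a variable number of constant, polynomial and affine families can be solved in polynomial time. In the absence of affine families, the exponent of the running time does not depend on $A,B$.
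\end{theorem}

The method also gives something new in the original model of listed types.

\begin{theorem}\label{Dynamic}
Fix any $A,B$. Consider programs (\ref{IP}) with linear costs and listed types carrying distinct labels, where labels, multiplicities and all other numbers have at most $L$ bits. There is a data structure in which a type can be inserted or deleted, and the current program solved for any given $b^0$, in time polynomial in $L$ alone.
\end{theorem}

The proofs start from known ideas. Relaxing each brick to the convex hull of its integer points, and proving proximity for that relaxation, is the method of \cite{CEHRW,KKLMO}, which adapt the Steinitz argument of \cite{EW}. Keeping only the cheapest copies of each move, and breaking ties by a perturbation that depends on the index, are used for bounded integer programs in \cite{CLMZ} and in work cited there. What we add is a way to do all this without enumerating the types: the program reduces to a few sums and counts over the bricks, and these can be evaluated for a whole family at once. We do not improve the dependence on $A,B$, and unlike \cite{KKLMO} we use the same matrices in all bricks.

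Section 2 shows that some optimal solution is described by one price vector and a bounded number of exceptional bricks. Section 3 turns this into an algorithm and proves Theorems \ref{Main} and \ref{Dynamic}. Section 4 proves the two theorems on tables and ends with an open problem.

\section{Proximity}

We identify the bricks with distinct positive integers, their {\em names}. Let $N\ge2$ be an integer bounding all names, the absolute values of all entries of $b^0,b^k,l^k,u^k$, and $|c^k(z)|$ for $l^k\le z\le u^k$. In this section every $S^k$ is nonempty.

A sum of vectors is {\em conformal} if its terms lie in a common orthant. The {\em Graver basis} $G$ of $A$ is a finite set of nonzero integer vectors in $\ker A$, closed under negation and computable from $A$. Every integer vector in $\ker A$ is a conformal sum of elements of $G$, with repetitions allowed; see \cite{Onn10}. If $z,z'\in S^k$ and $z'-z$ is written in this way, then $z$ plus any subsum lies in $S^k$. A separable convex function $F$ satisfies
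\begin{equation}\label{Convex}
F(z+h+h')-F(z+h')\ \ge\ F(z+h)-F(z)
\end{equation}
whenever $h,h'$ lie in a common orthant, as one checks in each coordinate. By induction, every conformal sum satisfies
\begin{equation}\label{Super}
F\Big(z+\sum_i g_i\Big)-F(z)\ \ge\ \sum_i\big(F(z+g_i)-F(z)\big).
\end{equation}

The following objects depend only on $A,B$. Let $\gamma$ be a positive integer with $\|g\|_\infty\le\gamma$ and $\|Bg\|_2\le\gamma$ for all $g\in G$, and put
$$E:=r\gamma^{r+1},\qquad \rho:=(2rE+1)^r,\qquad R:=\rho\gamma+1,$$
$$H:=\{h\in\Z^d:\ Ah=0,\ 0<\|h\|_\infty<R\},\qquad v:=(1,R,\dots,R^{d-1}).$$
Then $G\subseteq H$. Also $0<|vh|<R^d$ for $h\in H$, since the last nonzero coordinate of $h$ outweighs the earlier ones.

With $M:=2N^3R^d$, define the {\em perturbed costs}
$$\hat c^k(z):=Mc^k(z)+k\cdot vz.$$
The values of $\sum_k k\cdot vx^k$ at two feasible points differ by at most $2N^3\|v\|_1<M$. So a solution that is optimal for the perturbed costs is optimal in (\ref{IP}).

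A {\em price} is a row vector $\pi\in\Q^r$. Given $\pi$, let $O^k$ be the set of minimizers over $S^k$ of the separable convex function
$$F^k(z):=\hat c^k(z)-\pi Bz.$$
The {\em response} $z^k=z^k(\pi)$ of brick $k$ is the lexicographically least point of $O^k$. The brick is {\em tied} if $|O^k|>1$.

\begin{lemma}\label{Test}
(i) A point $z\in S^k$ is the response if and only if, for each $g\in G$ with $z+g\in S^k$, the vector $(F^k(z+g)-F^k(z),\,g)$ is lexicographically positive.

(ii) If $z,z'\in O^k$ and $z'-z=\sum_ig_i$ is a conformal sum of elements of $G$, then $z+g_i\in O^k$ for all $i$.
\end{lemma}

\begin{proof}
The condition in (i) is clearly necessary. Suppose it holds, let $z'\ne z$ be in $S^k$, and write $z'-z=\sum_ig_i$ conformally. By (\ref{Super}), $F^k(z')\ge F^k(z)$. In case of equality all terms on the right of (\ref{Super}) vanish. Then every $g_i$, and hence $z'-z$, is lexicographically positive. So $z$ is the response. In (ii), the left side of (\ref{Super}) is zero and the terms on the right are nonnegative, so they all vanish.
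\end{proof}

Say that brick $k$ {\em admits} $h\in H$ if $z^k+h\in S^k$, and in that case put
$$\delta^k(h):=\hat c^k(z^k+h)-\hat c^k(z^k).$$

\begin{lemma}\label{Ties}
The name $k$ can be computed from $h$ and $\delta^k(h)$, so for each $h$ these values are distinct. Each tied brick has the least value $\delta^k(g)$ for some $g\in G$. In particular, at most $|G|$ bricks are tied.
\end{lemma}

\begin{proof}
We have $\delta^k(h)\equiv k\cdot vh\pmod M$ and $0<|k\cdot vh|<M/2$, which gives the first claim. If $k$ is tied, then Lemma \ref{Test}(ii) gives $g\in G$ with $z^k+g\in O^k$, that is, $\delta^k(g)=\pi Bg$. Every brick $k'$ admitting $g$ has $\delta^{k'}(g)\ge\pi Bg$, because $z^{k'}$ minimizes $F^{k'}$.
\end{proof}

For each $h\in H$, select among the bricks admitting $h$ the $\rho+|G|$ with least $\delta^k(h)$, or all of them if there are fewer. The selected bricks form the {\em core} $C(\pi)$. It contains all tied bricks, and its size is at most $|H|(\rho+|G|)$, independently of $n$. Call $\pi$ {\em balanced} if
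$$b^0\in\operatorname{conv}\Big\{\sum_kBo^k:\ o^k\in O^k\text{ for all }k\Big\}.$$

\begin{theorem}\label{Core}
If (\ref{IP}) is feasible and $\pi$ is balanced, then (\ref{IP}) has an optimal solution with $x^k=z^k(\pi)$ for all $k\notin C(\pi)$.
\end{theorem}

\begin{proof}
Choose $o^k\in O^k$ so that $a:=b^0-\sum_kBo^k$ has least Euclidean norm. We first show that $\|a\|_2\le E$. Let $G'$ be the set of $g\in G$ with $o^k+g\in O^k$ for some $k$. For $g\in G'$, minimality gives $\|a-Bg\|_2\ge\|a\|_2$, and so $\langle a,Bg\rangle\le\gamma^2$. Since $\pi$ is balanced, $a$ is a convex combination of vectors $\sum_kB(\bar o^k-o^k)$ with $\bar o^k\in O^k$. By Lemma \ref{Test}(ii), $a$ lies in the cone generated by $BG'$. By Carath\'eodory's theorem, $a=\sum_i\mu_iBg_i$ with $\mu_i\ge0$, $g_i\in G'$, and at most $r$ linearly independent vectors $Bg_i$. Cramer's rule on a nonsingular square submatrix, together with Hadamard's inequality, gives $\mu_i\le\gamma^{r-1}\|a\|_2$. Hence
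$$\|a\|_2^2=\sum_i\mu_i\langle a,Bg_i\rangle\le r\gamma^{r+1}\|a\|_2=E\|a\|_2.$$

Next, among the optimal solutions for the perturbed costs, let $x$ minimize $\sum_k\|x^k-o^k\|_1$. Write each $x^k-o^k$ as a conformal sum of elements of $G$, and let $g_1,\dots,g_T$ be all the terms, over all bricks. We claim that $T<\rho$.

The $T+1$ integer vectors $Bg_1,\dots,Bg_T,-a$ have sum zero and norm at most $E$. By the Steinitz lemma \cite{GS}, such vectors in $\R^r$ can be ordered so that all partial sums have norm at most $rE$. The partial sums then take at most $\rho$ values. If $T\ge\rho$, two of the $T+1$ nonempty partial sums coincide. This splits the vectors into two nonempty groups of sum zero, one of which does not contain the term $-a$. Let $h^k$ be the sum of those $g_i$ in this group that belong to brick $k$. Then $\sum_kBh^k=0$, and both $x^k-h^k$ and $o^k+h^k$ lie in $S^k$. By (\ref{Convex}),
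$$F^k(x^k)-F^k(x^k-h^k)\ \ge\ F^k(o^k+h^k)-F^k(o^k)\ \ge\ 0.$$
When we sum over $k$, the price terms cancel. So $(x^k-h^k)_{k\in K}$ is also optimal for the perturbed costs, and it is closer to $(o^k)_{k\in K}$. This contradiction proves the claim.

Finally, let $W:=\{k:x^k\ne z^k\}$. An untied brick has $o^k=z^k$, so $|W|<\rho+|G|$. Suppose that some $k\in W$ is outside the core. Then $k$ is untied, and it admits $h:=x^k-z^k$, which lies in $H$ since $T<\rho$. As $k$ was not selected, there are $\rho+|G|$ bricks $k'$ admitting $h$ with $\delta^{k'}(h)<\delta^k(h)$. One of them is outside $W$. Replacing $x^k$ by $z^k$ and $x^{k'}$ by $z^{k'}+h$ preserves feasibility and lowers the perturbed cost, which is impossible. So $W\subseteq C(\pi)$.
\end{proof}

\section{Optimization}

We first give an algorithm that sees the bricks only through three kinds of queries.
\begin{itemize}
\item A {\em brick query} takes a name $k\in K$ and returns $b^k,l^k,u^k$, or a value of $c^k$.
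\item A {\em sum query} takes a price $\pi$. It reports that some $S^k$ is empty, or returns $\sum_kz^k$, $\sum_kk\,z^k$ and $\sum_kc^k(z^k)$.
\item A {\em count query} takes $\pi$, a vector $h\in H$ and an integer $\theta$. It returns the number of bricks that admit $h$ and have $\delta^k(h)\le\theta$.
\end{itemize}
A single response can be computed from brick queries. Indeed, if $Q$ is a common denominator of $\pi$, then $z^k(\pi)$ is the unique minimizer over $S^k$ of
$$Q(2N+1)^dF^k(z)+\sum_{j=1}^d(2N+1)^{d-j}z_j,$$
and Proposition \ref{Listed}, with one brick and a zero linking matrix, finds it or shows that $S^k$ is empty. So a solution as in Theorem \ref{Core} is presented by $\pi$ and the list of $x^k$ for $k\in C(\pi)$.

\begin{theorem}\label{Queries}
Given $A,B,b^0,N$, program (\ref{IP}) can be solved using at most $\psi(A,B)\,(\log N)^{O(1)}$ time and queries, where $\psi$ is a computable function.
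\end{theorem}

\begin{proof}
One sum query detects an empty $S^k$, so assume there is none. Consider the linear program in the $r+1$ variables $\pi,\lambda$,
$$\max\Big\{\lambda:\ \lambda\le\sum_k\hat c^k(x^k)+\pi\Big(b^0-\sum_kBx^k\Big)\ \text{ for all }x\in\prod_kS^k\Big\}.$$
It is feasible, and its coefficients have $O(\log N)$ bits, with a constant depending on $A,B$. At a given $\pi$, the right-hand side is least exactly for $x\in\prod_kO^k$. So a sum query yields a most restrictive inequality, and solves the separation problem. A linear program whose inequalities have bounded encoding length can be solved, or found unbounded, from a separation oracle in time polynomial in that length and in the dimension \cite[Theorem 6.4.9]{GLS}.

A feasible point of (\ref{IP}) gives an upper bound on $\lambda$. So if the linear program is unbounded, we report infeasibility. Otherwise let $(\pi,\lambda)$ be optimal. The tight inequalities are those with $x\in\prod_kO^k$. By duality, some convex combination of their vectors $b^0-\sum_kBx^k$ is zero. Thus $\pi$ is balanced.

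For each $h\in H$, binary search on $\theta\in[-3MN,3MN]$ with count queries finds the $\rho+|G|$ least values $\delta^k(h)$, or all of them if there are fewer. Lemma \ref{Ties} converts these values to names, so we obtain $C:=C(\pi)$. Subtracting the responses of the core from a sum query gives $\sum_{k\notin C}z^k$ and $\sum_{k\notin C}c^k(z^k)$. Now use Proposition \ref{Listed} to solve the program on the bricks of $C$, with right-hand side $b^0-B\sum_{k\notin C}z^k$. By Theorem \ref{Core}, if it is infeasible then so is (\ref{IP}). Otherwise its optimal solution, extended by the responses outside $C$, is optimal in (\ref{IP}).
\end{proof}

Two observations help to answer the queries. The first concerns the dependence on the name. Let $h\in H$ and $\theta\in\Q$. Since $0<N|vh|<M$, at most one real number $\kappa\in[0,N]$ satisfies $\kappa\cdot vh-\theta\in M\Z$. We call it the {\em cut} of $(h,\theta)$; it is easily computed. By continuity, on any subinterval of $[0,N]$ avoiding the cut,
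\begin{equation}\label{Cut}
\text{the sign of }\ Mj+\kappa\cdot vh-\theta\ \text{ depends only on the integer }j.
\end{equation}
The second describes the responses for linear costs.

\begin{lemma}\label{Candidates}
There is a finite set of rational affine maps $\zeta$, computable from $A,B$, such that every response of a brick $k$ with linear cost equals $\zeta(b^k,l^k,u^k)$ for one of them.
\end{lemma}

\begin{proof}
Let $z$ be the response and $J:=\{j:\ l^k_j+\gamma\le z_j\le u^k_j-\gamma\}$. If the columns of $A$ indexed by $J$ were dependent, some $g\in G$ would be supported on $J$, and $z\pm g\in S^k$. As $F^k$ is linear, Lemma \ref{Test}(i) would make both a vector and its negative lexicographically positive. So these columns are independent. For $j\notin J$ we have $z_j=l^k_j+i$ or $z_j=u^k_j-i$ with $0\le i<\gamma$. There are finitely many choices for $J$ and these expressions. For each choice, a fixed left inverse of the columns in $J$ recovers the remaining coordinates affinely from $Az=b^k$.
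\end{proof}

We call the points $\zeta(b^k,l^k,u^k)$ the {\em candidates} of the brick. The set $S^k$ is empty exactly when it contains no candidate. Otherwise the response is any candidate in $S^k$ that passes the test of Lemma \ref{Test}(i).

\restate{Main}{Fix any $A,B,\nu$. Program (\ref{IP}) with a variable number of constant, polynomial and affine families can be solved in polynomial time. In the absence of affine families, the exponent of the running time does not depend on $A,B$.}

\begin{proof}
Index each constant family by $y=1,2,\dots$, take $\nu\ge1$, and compute an integer $Y$ exceeding the absolute values of all index coordinates. Give the brick with index $y$ in family $i$ the name
$$i(2Y)^\nu+\sum_j(y_j+Y)(2Y)^{j-1}.$$
The names are distinct, and affine in $y$ within each family. A bound $N$ of polynomial bit length is easily computed, and brick queries are immediate. Sums and counts add over families. So by Theorem \ref{Queries} it suffices to answer sum and count queries for one family.

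\smallskip
{\em Constant families.} The names form an interval. Split it at the cuts of the pairs $(g,\pi Bg)$, $g\in G$, making each integer cut a piece of its own. If $c$ is the common cost, then
$$F^k(z+g)-F^k(z)=M\big(c(z+g)-c(z)\big)+k\cdot vg-\pi Bg.$$
By (\ref{Cut}) and Lemma \ref{Test}(i), the response is constant on each of the at most $2|G|+1$ pieces, and we compute it once per piece. On a piece, either no brick admits $h$, or all do and $\delta^k(h)$ is affine in $k$. Both queries are now elementary.

\smallskip
{\em Polynomial families.} Let $D$ be a common denominator of the maps in Lemma \ref{Candidates}. Each candidate is a vector of polynomials in $y$ with coefficients in $\frac1D\Z$, so its integrality depends only on $y$ modulo $D$. All other conditions that matter are signs of polynomials in $y$. These are the equations and bounds for each candidate and for its translates by $H$, the expressions $Mw^kg+k\cdot vg-\pi Bg$ for $g\in G$, and, in a count query, $Mw^kh+k\cdot vh-\theta$. Their number depends only on $A,B$.

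Using Sturm sequences and bisection, we split the index range into polynomially many integer intervals on which all these signs are constant. We split each interval further by residues modulo $D$. On each resulting arithmetic progression, either all $S^k$ are empty, or one known candidate is the response throughout and a count query accepts all indices or none. A sum query asks for sums of explicit polynomials over the progression. Such a sum is a polynomial in the number of terms, of degree one higher, and is found by interpolation.

In these two cases the time is a function of $A,B$ times a polynomial of absolute degree, which gives the last sentence of the theorem.

\smallskip
{\em Affine families.} Let $P$ be the index polytope and $k$ the name of $y$. The pairs $(y,z)$ with $y\in P\cap\Z^\nu$ and $z\in S^k$ are the integer points of a polytope in $\R^{\nu+d}$. For each $h\in H$, the difference
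$$\hat c^k(z+h)-\hat c^k(z)=M\Big(w^kh+\sum_j\omega_j(2z_jh_j+h_j^2)\Big)+k\cdot vh$$
is affine in $(y,z)$, and so are the bounds on $z+h$. Hence the test of Lemma \ref{Test}(i) and the condition of a count query depend only on the signs of a fixed number of affine functions. After clearing denominators, a strict inequality between integers can be replaced by a weak one. So the pairs $(y,z^k)$, and also those pairs accepted by a count query, form a disjoint union of the sets of integer points of a fixed number of explicit polytopes.

Barvinok's algorithm counts the integer points of a rational polytope of fixed dimension in polynomial time \cite{Bar}. This answers count queries. Comparing the number of pairs $(y,z^k)$ with $|P\cap\Z^\nu|$ detects an empty $S^k$. A sum query asks for sums of polynomials of degree at most two in $\xi=(y,z)$. Translate so that all coordinates are positive. Then the sum of $\xi_i\xi_j$ is the number of integer points $(\xi,\sigma,\tau)$ with $1\le\sigma\le\xi_i$ and $1\le\tau\le\xi_j$, and linear terms are treated likewise. These are again counts in fixed dimension.
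\end{proof}

For constant families the proof also lists the distinct values of $x^k$ with their multiplicities, which is the form of output used in \cite{OS}.

\restate{Dynamic}{Fix any $A,B$. Consider programs (\ref{IP}) with linear costs and listed types carrying distinct labels, where labels, multiplicities and all other numbers have at most $L$ bits. There is a data structure in which a type can be inserted or deleted, and the current program solved for any given $b^0$, in time polynomial in $L$ alone.}

\begin{proof}
The type with label $i\in[0,2^L)$ and multiplicity $n_i$ receives the names $i2^L+1,\dots,i2^L+n_i$, and we put $N:=d\,2^{2L}$. A balanced search tree on the labels answers brick queries.

Consider a type with label $i$, cost vector $w$ and feasible set $S$. Its {\em profile} records, for each map $\zeta$ of Lemma \ref{Candidates} and each $h\in H\cup\{0\}$, whether the corresponding candidate plus $h$ lies in $S$. The number of possible profiles is fixed. Its {\em location} is the integer point $(i,(wh)_{h\in H})$, whose coordinates have $O(L)$ bits. Its {\em weights} are $n_i$ and, for each candidate $z$, the quantities $n_iz$, $n_iwz$, and $z$ times the sum of its names.

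We use standard orthogonal range searching \cite{Ben}. For each profile and each product of dyadic intervals, we store the total weights of the types with that profile located in that product. Only nonempty products are kept, in a balanced search tree, whose depth is $O(L)$. A location lies in $O(L)^{|H|+1}$ products, and every box is a disjoint union of $O(L)^{|H|+1}$ products. So an update, or the computation of the total weights of one profile in a box, takes time polynomial in $L$.

Now take a sum or count query. It compares $Mwg+k\cdot vg$ with $\pi Bg$ for $g\in G$, and possibly $Mwh+k\cdot vh$ with $\theta$. Compute the at most $|G|+1$ corresponding cuts. At most $2(|G|+1)$ labels $i$ have a cut in $[i2^L,(i+1)2^L]$. We treat their types directly, as constant families. The other labels form a bounded number of ranges. By (\ref{Cut}), on each range every comparison reduces to comparing $wg$ or $wh$ with one computable threshold. So a range and an outcome of all comparisons define a box of locations. The profile and the outcome determine whether $S$ is empty, which candidate is the response, and whether the count query accepts the bricks. Hence the query is answered by a bounded number of box totals, and Theorem \ref{Queries} completes the proof.
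\end{proof}

Theorem \ref{Queries} also bounds the complexity of arbitrary succinct families.

\begin{corollary}\label{Circuit}
Fix $A,B$. Suppose that the costs are linear, and that a given Boolean circuit decides whether $k\in K$ and computes $w^k,b^k,l^k,u^k$ from $k$. Then (\ref{IP}) can be solved in polynomial time with a \#P oracle.
\end{corollary}

\begin{proof}
Emptiness of $S^k$ and the response $z^k(\pi)$ are computable in polynomial time from $k$. So each sum or count query asks for sums, over all $k\le N$, of integer functions computable in polynomial time. Each such sum is a difference of two \#P functions.
\end{proof}

\section{Tables}

Theorem \ref{Main} applies directly to line-sum tables of any dimension with all sides but the last fixed: take $B=I$ and let $A$ express the line-sums within a layer. For $3$-way tables it remains to handle large $l$ and $m$. We do this by amalgamating rows and columns, as Hilton did for Latin squares \cite{Hil}. The first lemma is a known case of the integer decomposition and integer Carath\'eodory properties of totally unimodular systems \cite{BT,GR}, which also underlie \cite{OS,Onn17}. We include the short proof.

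\begin{lemma}\label{Split}
Let $X$ be a nonnegative integer matrix whose row and column sums are divisible by $T$. Then $X$ is a sum of $T$ nonnegative integer matrices, each with the row and column sums of $X/T$. The number of distinct summands can be kept to at most one more than the number of entries. They can be found, with their multiplicities, in polynomial time for binary $T$.
\end{lemma}

\begin{proof}
If $X/T$ is integer we are done. Otherwise, by total unimodularity, we can find an integer matrix $Z$ with the row and column sums of $X/T$ and with $\lfloor X/T\rfloor\le Z\le\lceil X/T\rceil$. For each fractional entry of $X/T$, take the remainder modulo $T$ of the entry of $X$ if $Z$ rounds up, and $T$ minus this remainder if $Z$ rounds down. Let $\mu$ be the least of these numbers, so $0<\mu<T$. Then $(X-\mu Z)/(T-\mu)$ has the same row and column sums as $X/T$, lies between the same bounds, and has more integer entries. Output $\mu$ copies of $Z$, and repeat with $X-\mu Z$ and $T-\mu$.
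\end{proof}

An {\em outline} is a nonnegative integer $p\times q\times n$ table $X$ in which
$$l_\alpha\ \Big|\ \sum_\beta X_{\alpha,\beta,k},\qquad m_\beta\ \Big|\ \sum_\alpha X_{\alpha,\beta,k},\qquad l_\alpha m_\beta\ \Big|\ \sum_kX_{\alpha,\beta,k}.$$
A {\em lift} of $X$ is a nonnegative integer $l\times m\times n$ table with two properties. Its entries in layer $k$, rows of type $\alpha$ and columns of type $\beta$ add up to $X_{\alpha,\beta,k}$. Its line-sums $f_{i,k}$, $e_{j,k}$, $g_{i,j}$, for $i$ of type $\alpha$ and $j$ of type $\beta$, are the quotients in the three divisibility conditions above. Note that a sum of lifts is a lift of the sum of the outlines. A {\em run} is a sequence of equal consecutive layers, given by one layer and a binary length.

\begin{lemma}\label{Lift}
Every outline has a lift. If $p,q$ are fixed, $l,m$ are unary, and the outline is given as a list of runs, then a lift can be computed as a list of runs in polynomial time.
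\end{lemma}

\begin{proof}
For each $\alpha$, the row and column sums of the $q\times n$ matrix $(X_{\alpha,\beta,k})_{\beta,k}$ are divisible by $l_\alpha$. Split it into $l_\alpha$ matrices by Lemma \ref{Split}, one for each row of type $\alpha$. This gives an $l\times q\times n$ table $X'$. For each $\beta$, the $l\times n$ matrix $(X'_{i,\beta,k})_{i,k}$ has row sums $\sum_kX_{\alpha,\beta,k}/l_\alpha$ and column sums $\sum_\alpha X_{\alpha,\beta,k}$, all divisible by $m_\beta$. Split it into $m_\beta$ matrices, one for each column of type $\beta$. The result is a lift.

Each of these $p+q$ steps splits a matrix with $n$ columns into a unary number $T$ of matrices with equal row and column sums. We show how to do this on runs. Let run $\sigma$ consist of $T_\sigma$ copies of a column $a_\sigma$ with sum $Ts_\sigma$. Replace each run by the single column $T_\sigma a_\sigma$, and split the resulting small matrix into $Z^1,\dots,Z^T$. For each $\sigma$, place the $\sigma$th columns of $Z^1,\dots,Z^T$ side by side. This matrix has row sum vector $T_\sigma a_\sigma$ and all column sums $T_\sigma s_\sigma$. Split it into $T_\sigma$ matrices, and assign one to each position in the run, with equal matrices consecutive. At each position this writes $a_\sigma$ as a sum of $T$ columns, each with sum $s_\sigma$. Over all positions, the $i$th columns form a matrix with the row sums of $Z^i$, as required. Each step multiplies the number of runs by at most $lm+1$.
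\end{proof}

\restate{Tables}{Fix $p,q,\nu$. Consider the table problem with $l,m,n$ in binary, $p$ row types, $q$ column types, and a variable number of polynomial and affine families of layers. Its feasibility and optimal value can be determined in polynomial time. If $l,m$ are fixed or unary, then any requested entry of one optimal table can also be computed in polynomial time.}

\begin{proof}
Index the data by row and column types. Consider minimizing $\sum w_{\alpha,\beta,k}X_{\alpha,\beta,k}$ over nonnegative integer $p\times q\times n$ tables with
$$\sum_\beta X_{\alpha,\beta,k}=l_\alpha f_{\alpha,k},\qquad\sum_\alpha X_{\alpha,\beta,k}=m_\beta e_{\beta,k},\qquad\sum_kX_{\alpha,\beta,k}=l_\alpha m_\beta g_{\alpha,\beta}.$$
Summing a feasible table over row and column types gives such an $X$ of the same cost. Conversely, such an $X$ is an outline, and a lift of it is a feasible table of the same cost. The new problem is program (\ref{IP}) with $B=I$, with $A$ the incidence matrix of $K_{p,q}$, and with bounds $0\le X_{\alpha,\beta,k}\le l_\alpha f_{\alpha,k}$. Its families are polynomial or affine, so Theorem \ref{Main} decides feasibility and gives the optimal value and an optimal outline $X$.

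Now let $l,m$ be unary, so that $\mu:=\prod_\alpha l_\alpha\prod_\beta m_\beta$ is polynomially bounded. Write $X=\mu U+V$ with $U,V$ integer and $0\le V<\mu$ entrywise. Both $\mu U$ and $V$ are outlines. The first has the lift with entries $\mu U_{\alpha,\beta,k}/(l_\alpha m_\beta)$, which we can compute for any given $k$.

The outline $V$ has at most $\mu^{pq}$ distinct layers. For each possible layer $Z$ and any $k_0$, we can count in polynomial time the names $k\le k_0$ with $z^k(\pi)\equiv Z\pmod\mu$. To do so, follow the proof of Theorem \ref{Main} with the added inequality $k\le k_0$. In polynomial families use residues modulo $D\mu$, and in affine families substitute $z=Z+\mu z'$. After correcting for the bricks of the core, we know how many layers of $V$ equal each $Z$, and the rank of any given layer among those equal to it. So we can sort the layers of $V$ into polynomially many runs, and find the position of any layer in this order. Lift the sorted outline by Lemma \ref{Lift}. Any entry of this lift can be read from its list of runs. Adding the two lifts gives a lift of $X$, which is an optimal table.
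\end{proof}

\restate{Hardness}{Consider feasibility of $2\times2\times n$ tables with one layer for each integer point of a box. Under Turing reductions, it is NP-hard for two-dimensional boxes with quadratic line-sums, and \#P-hard for boxes of variable dimension with affine line-sums.}

\begin{proof}
Let $\phi$ be a polynomial of degree at most two with integer coefficients, on a box with $n$ integer points. An integer $T$ with $|\phi|\le T$ on the box, and the sum $\Phi:=\sum_y\phi(y)$, are easily computed. Give layer $y$ the row sums $2T+\phi(y)$ and $2T-\phi(y)$, and both column sums $2T$. With $\phi^+:=\max\{\phi,0\}$, the possible layers are
$$\begin{pmatrix}z&2T+\phi(y)-z\\ 2T-z&z-\phi(y)\end{pmatrix},\qquad\phi^+(y)\le z\le\min\{2T,\,2T+\phi(y)\}.$$
Each of these ranges for $z$ contains $T$. So for an integer $\theta$ with $\max\{0,\Phi\}\le\theta\le nT$, a table with vertical sums
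$$g=\begin{pmatrix}\theta&2nT+\Phi-\theta\\ 2nT-\theta&\theta-\Phi\end{pmatrix}$$
exists if and only if $\sum_y\phi^+(y)\le\theta$. Binary search with a feasibility oracle therefore computes $\sum_y\phi^+(y)$.

At integer points, $(\phi+1)^+-2\phi^++(\phi-1)^+$ equals $1$ where $\phi=0$ and vanishes elsewhere. So three such searches count the zeros of $\phi$ in the box. Deciding whether $a_1y_1^2+a_2y_2=a_0$ has a solution in natural numbers, for given positive integers $a_0,a_1,a_2$, is NP-complete \cite{MA}, and any solution has $y_1,y_2\le a_0$. This gives the first claim. Counting the zeros of $\sum_ja_jy_j-a_0$ on $\{0,1\}^\nu$ is the \#P-complete problem of counting solutions to subset sum, which gives the second.
\end{proof}

By Corollary \ref{Circuit}, the second of these bounds is tight.

When $l$ and $m$ are binary, Theorem \ref{Tables} gives the optimal value and any entry of an optimal outline, but our lifting procedure takes time polynomial in $l$ and $m$ themselves. A list of distinct layers cannot serve as output in that case, because all layers of the table of a Latin square are different. This leaves the following question.

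\medskip\noindent
{\bf Open problem.} Suppose that $l,m,n$ are all binary, with a fixed number of types in each direction. Can one construct in polynomial time a Boolean circuit that computes the entries of an optimal table?

\begin{thebibliography}{99}

\bibitem{Bar}
Barvinok, A.I.: A polynomial time algorithm for counting integral points in polyhedra when the dimension is fixed. Mathematics of Operations Research 19:769--779 (1994)

\bibitem{BT}
Baum, S., Trotter, L.E.: Integer rounding and polyhedral decomposition for totally unimodular systems. Lecture Notes in Economics and Mathematical Systems 157:15--23 (1978)

\bibitem{Ben}
Bentley, J.L.: Multidimensional divide-and-conquer. Communications of the ACM 23:214--229 (1980)

\bibitem{CLMZ}
Chen, L., Lian, J., Mao, Y., Zhang, G.: Bounded integer programming via min-plus convolution. arXiv:2611.24386 (2026)

\bibitem{CEHRW}
Cslovjecsek, J., Eisenbrand, F., Hunkenschr\"oder, C., Rohwedder, L., Weismantel, R.: Block-structured integer and linear programming in strongly polynomial and near linear time. Symposium on Discrete Algorithms, 1666--1681 (2021)

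\bibitem{DHOW}
De Loera, J., Hemmecke, R., Onn, S., Weismantel, R.: N-fold integer programming. Discrete Optimization 5:231--241 (2008)

\bibitem{DO}
De Loera, J., Onn, S.: The complexity of three-way statistical tables. SIAM Journal on Computing 33:819--836 (2004)

\bibitem{EW}
Eisenbrand, F., Weismantel, R.: Proximity results and faster algorithms for integer programming using the Steinitz lemma. ACM Transactions on Algorithms 16, Article 5 (2020)

\bibitem{GR}
Gijswijt, D., Regts, G.: Polyhedra with the integer Carath\'eodory property. Journal of Combinatorial Theory Series B 102:62--70 (2012)

\bibitem{GS}
Grinberg, V.S., Sevast'yanov, S.V.: Value of the Steinitz constant. Functional Analysis and Its Applications 14:125--126 (1980)

\bibitem{GLS}
Gr\"otschel, M., Lov\'asz, L., Schrijver, A.: Geometric Algorithms and Combinatorial Optimization. Springer (1988)

\bibitem{Hil}
Hilton, A.J.W.: The reconstruction of Latin squares with applications to school timetabling and to experimental design. Mathematical Programming Study 13:68--77 (1980)

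\bibitem{JOS}
Jansen, K., Ohnesorge, F., Schumacher, B.: A constructive FPT algorithm for integer cone optimization with convex costs. arXiv:2609.31328 (2026)

\bibitem{KKLMO}
Knop, D., Kouteck\'y, M., Levin, A., Mnich, M., Onn, S.: High-multiplicity N-fold IP via configuration LP. Mathematical Programming 200:199--227 (2023)

\bibitem{MA}
Manders, K.L., Adleman, L.: NP-complete decision problems for binary quadratics. Journal of Computer and System Sciences 16:168--184 (1978)

\bibitem{Onn10}
Onn, S.: Nonlinear Discrete Optimization. European Mathematical Society (2010)

\bibitem{Onn14}
Onn, S.: Huge multiway table problems. Discrete Optimization 14:72--77 (2014)

\bibitem{Onn17}
Onn, S.: Huge tables and multicommodity flows are fixed-parameter tractable via unimodular integer Carath\'eodory. Journal of Computer and System Sciences 83:207--214 (2017)

\bibitem{OS}
Onn, S., Sarrabezolles, P.: Huge unimodular n-fold programs. arXiv:1501.00665 (2015)

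\end{thebibliography}
\end{document}
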